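\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Reg}{Reg}

\title{A Short Proof of the Regret Bound for\\
ROGUE Bandits with Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

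\begin{abstract}
Bandits with reducing or gaining unknown efficacy and knapsack constraints
(ROGUEwK) model actions that wear out with use, recover with rest, and draw on
limited resources. He and Mintz bounded the regret of their ROGUEwK-UCB
algorithm by $\mathcal{O}(\frac1b\sqrt{mT}\log(mdT))$ for $m$ arms, $d$
resources, horizon $T$ and budget $bT$. We give a short proof of this bound,
including its explicit constants, under the customary conventions for knapsack
bandits. The proof takes the expectation of one pathwise inequality for the
number of rounds played, and it improves the rate to
$\mathcal{O}(\frac1b\sqrt{mT\log(mdT)})$. We also observe that the assumed
dynamics, which are bijective contractions of a compact set, admit only one
state. Our argument extends to contractions with a common fixed point, where
there can be many states. If bijective is merely weakened to injective, the
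algorithm can have linear regret.
\end{abstract}

\section{INTRODUCTION}

In a multi-armed bandit problem, a decision maker learns about a set of actions
by trying them. Two complications arise in applications such as health
interventions and advertising. The value of an action may depend on how recently
it was used, and each use may cost part of a fixed budget. The reducing or
gaining unknown efficacy (ROGUE) model \cite{mintz} describes the first effect
through a hidden state with known dynamics. Bandits with knapsacks (BwK)
\cite{bks} describe the second.

A standard approach to BwK, due to Agrawal and Devanur \cite{ad}, samples an arm
from a linear program (LP) built from upper confidence bounds (UCB) on rewards
and lower confidence bounds (LCB) on costs. They shrink the budget so that the
algorithm is likely to reach the horizon. Liu, Jiang and Li \cite{ljl} keep the
full budget and bound, with high probability, how early the algorithm stops. He
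and Mintz \cite{hm} follow this second route for the combined ROGUEwK model. The
proof of their main result \cite[Theorem 2]{hm} uses a nonlinear relaxation of
the oracle and six high-probability estimates, one of which invokes a
concentration theorem for maximum likelihood estimators from \cite{mintz}.

In this paper we prove that result from two applications of the
Azuma--Hoeffding inequality. On the cost side, we compare the realized
consumption directly with its conditional mean under the sampling distribution.
Estimation error and initialization are then both charged to one nonnegative
random variable $W$. Since $W$ is the same for every resource, only its mean is
needed. On the reward side no estimation is needed, because the assumptions of
\cite{hm} force the state space to be a point. That observation shortens the
argument but is not essential to it: two small changes handle mean rewards that
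converge to a policy-independent limit. We also make explicit three customary
BwK conventions, without any one of which the inequality printed in \cite{hm} is
false.

The individual tools are known. The optimism step comes from \cite{ad}, and
charging regret to early termination comes from \cite{ljl,hm}. Our bound on the
oracle is the averaging argument of \cite{bks}, with an overshoot term as in
Flajolet and Jaillet \cite[Lemma 2]{fj}. Summing confidence widths is a textbook
step \cite{slivkins}. Ben Yahmed \cite[Appendix C.4]{by} also bounds the expected
knapsack regret of an optimistic LP through its constraint violations, in a
contextual model with regression oracles. Our contribution is the short
arrangement of these tools and the account of what the assumptions of \cite{hm}
imply.

Section~\ref{sec:problem} states the model and its assumptions.
Section~\ref{sec:alg} compares the oracle with the LP and recalls the algorithm.
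Section~\ref{sec:regret} proves the regret bound. Section~\ref{sec:examples},
which the proof does not use, gives the extension and the counterexamples, and
Section~\ref{sec:conclusion} concludes.

\section{Problem statement}
\label{sec:problem}

We use the model of \cite{hm}. There are $m$ arms, $d$ resources with budget $B$
each, and a known horizon $T$. Arm $a$ has a state in a compact convex set $\X$.
The state starts at an unknown point $x_{a,0}$ and evolves by
\[
x_{a,t+1}=h_a(x_{a,t},\mathbf{1}[a_t=a]),
\]
where $a_t$ is the arm pulled in round $t$. Pulling $a$ yields a reward $r_t$
with law $\mathcal{P}_{a,x_{a,t}}$ and mean $g_a(x_{a,t})$. It also consumes
$c_{j,t}\in[0,1]$ of each resource $j$, with unknown mean $C_{aj}$. The maps
$h_a$ and the bounded functions $g_a$ are known. We write $\bc_j$ for the $j$th
column of $\bC=(C_{aj})$, and $\bg_0=(g_a(x_{a,0}))_a$. The state reached from
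$y$ after $t$ steps of a given input sequence is denoted by $h_a^t(y)$.

Let $\tau$ be the first round in which the total consumption of some resource
exceeds $B$, with $\tau=T+1$ if this never happens. The regret of a policy $\Pi$
is
\[
\Reg(\Pi,T)=\OPT(T)-\E\sum_{t<\tau}r_t .
\]
Here $\OPT(T)$ is the supremum of $\E\sum_{t<\tau}r_t$ over all non-anticipating
policies that know the initial states and all distributions.

\subsection{Technical Assumptions}

The hypotheses of \cite{hm} are the following, in their original order.

\begin{assumption}\label{as:first}
Given the arm pulled and its state, the outcome of a round is independent of the
past. The cost vectors of each arm are i.i.d.
\end{assumption}

\begin{assumption}
Each reward law has a log-concave density or mass function.
\end{assumption}

\begin{assumption}
On $\X$, the log-likelihood ratios are $L_f$-Lipschitz in the state and each
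$g_a$ is $L_g$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:subg}
Each reward law is $\sigma$-sub-Gaussian. Either its support is finite or the
log-likelihood ratios are locally $L_p$-Lipschitz in the reward.
\end{assumption}

From Assumptions 2--4, the main proof uses only that rewards have variance at
most $\sigma^2$. The reward and the costs of one round may be dependent.

\begin{assumption}\label{as:dyn}
The maps $h_a(\cdot,0)$ and $h_a(\cdot,1)$ are bijections of $\X$ and are
$L_h$-Lipschitz, where $L_h<1$.
\end{assumption}

This is the sense in which bijectivity is used in \cite[Proposition 1]{hm}, whose
proof takes repeated preimages in $\X$. A continuous bijection
$\X\times\{0,1\}\to\X$ cannot be meant, as it would split the connected set $\X$
into two disjoint nonempty compact sets.

\begin{assumption}\label{as:last}
$B=bT$ for some $b>0$.
\end{assumption}

We read the model with three conventions that are customary for BwK
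\cite{bks,fj} and are not spelled out in \cite{hm}.
\begin{enumerate}
\item[(C1)] A round may be skipped, with zero reward and zero cost.
\item[(C2)] Mean rewards are nonnegative.
\item[(C3)] $B\le T$, that is, $b\le1$.
\end{enumerate}
Section~\ref{sec:conv} shows that each is necessary. It also gives the corrected
bounds when (C2) or (C3) is dropped.

A skip is written $a_t=0$, and any quantity attached to arm $0$ is zero. We let
every policy skip all rounds after $\min\{\tau,T\}$, so that $\sum_t$ can always
run over $1\le t\le T$. Let $\F_t$ be the history through round $t$, and let
$\bpi_t$ have entries $\Prb(a_t=a\mid\F_{t-1})$ for $1\le a\le m$. For every
bounded $\F_{t-1}$-measurable vector $\mathbf{v}$, conditioning gives
\begin{equation}\label{eq:tower}
\E[v_{a_t}]=\E[\mathbf{v}^\top\bpi_t].
\end{equation}

\subsection{Preliminaries: Contraction and Concentration}

We need two standard facts. The first concerns the dynamics.

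\begin{lemma}\label{lem:point}
Under Assumption~\ref{as:dyn}, $\X$ is a single point.
\end{lemma}

\begin{proof}
The diameter of $\X$ is finite, and
$\diam(\X)=\diam(h_a(\X,0))\le L_h\diam(\X)$ with $L_h<1$.
\end{proof}

The second is the only result that we quote without proof.

\begin{lemma}[Azuma--Hoeffding {\cite[Lemma A.7]{cbl}}]\label{lem:azuma}
Let $Z_1,\dots,Z_n\in[0,1]$ be adapted to a filtration $(\mathcal{G}_i)$, and put
$S=\sum_{i}(Z_i-\E[Z_i\mid\mathcal{G}_{i-1}])$. For $\lambda>0$, each of the
events $S>\lambda\sqrt n$ and $S<-\lambda\sqrt n$ has probability at most
$e^{-2\lambda^2}$.
\end{lemma}

From now on we fix
\[
\lambda=\sqrt{\tfrac12\log(12mdT^2)}>1 .
\]

\section{ROGUEwK-UCB Algorithm}
\label{sec:alg}

The algorithm and the bound on the oracle rest on the same linear program, so we
introduce it first.

\subsection{Relation of the single step LP to the oracle}

Let $\Delta_m=\{\bpi\ge0:\sum_a\pi_a\le1\}$, where the missing mass is the
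probability of skipping. Define
\[
LP(\bg,\bC)=\max\{\bg^\top\bpi:\ \bpi\in\Delta_m,\
\bc_j^\top\bpi\le b\ \ \forall j\},
\]
and set $V=LP(\bg_0,\bC)\ge0$. For any policy, put
\[
R=\E\sum_t\bg_0^\top\bpi_t .
\]
The next proposition reduces the regret to a lower bound on $R$.

\begin{proposition}\label{prop:oracle}
Every policy $\Pi$ satisfies
\[
\Reg(\Pi,T)\le TV-R+\frac{2V}{b}+2\sigma\sqrt T .
\]
\end{proposition}

\begin{proof}
Consider an arbitrary policy. By Lemma~\ref{lem:point}, the mean reward of arm
$a$ is always the $a$th entry $g_a$ of $\bg_0$. The noise $\xi_t=r_t-g_{a_t}$ has
mean zero, so \eqref{eq:tower} gives
\[
\E\sum_{t<\tau}r_t=R-\E g_{a_\tau}-\E\xi_\tau .
\]
Here $|\E\xi_\tau|\le(\E\sum_t\xi_t^2)^{1/2}\le\sigma\sqrt T$. Also
$0\le g_a\le V/b$, because putting mass $b$ on arm $a$ alone is feasible for the
LP. Hence
\begin{equation}\label{eq:sandwich}
R-\frac Vb-\sigma\sqrt T\le\E\sum_{t<\tau}r_t\le R+\sigma\sqrt T .
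\end{equation}
Total consumption never exceeds $B+1$, so $\bc_j^\top\E\sum_t\bpi_t\le bT+1$ for
all $j$. The vector $(T+1/b)^{-1}\E\sum_t\bpi_t$ is therefore feasible, and
$R\le(T+1/b)V$. Since the policy was arbitrary, the upper bound in
\eqref{eq:sandwich} gives $\OPT(T)\le TV+V/b+\sigma\sqrt T$. Subtract the lower
bound in \eqref{eq:sandwich} for $\Pi$.
\end{proof}

\subsection{Algorithm Details}

Algorithm~\ref{alg} is the algorithm of \cite{hm}. In it, $n_a(t)$ counts the
pulls of $a$ before round $t$, and $\hat c_{a,j,n}$ is the average consumption of
resource $j$ over the first $n$ pulls of $a$. The set
$\mathcal{S}_{a,t}\subseteq\X$ is a confidence set for $x_{a,0}$. In \cite{hm} it
is a ball, in a Kullback--Leibler divergence between trajectories, around the
maximum likelihood estimate. We use only that it is nonempty and determined by
the history. Ties in the LP may be broken by any rule.

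\begin{algorithm}[ht]
\caption{ROGUEwK-UCB \cite{hm}}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$, until a budget is exceeded}
  \If{$t\le m$} \Comment{initial round}
    \State pull arm $t$
  \Else \Comment{LP round}
    \State $g^{UCB}_{a,t}\gets\max\{g_a(h_a^t(y)):y\in\mathcal{S}_{a,t}\}$
    \State $c^{LCB}_{a,j,t}\gets\hat c_{a,j,n_a(t)}-\lambda/\sqrt{n_a(t)}$
    \State $\bpi_t\gets$ a maximizer of $LP(\bg_t^{UCB},\bC_t^{LCB})$
    \State draw $a_t$ from $\bpi_t$ and play it
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Convention (C1) can also be met by making one of the $m$ arms a null arm and
requiring $\sum_a\pi_a=1$, so that an arm is played in every round. This is a
special case of our setting. The null arm has reward zero and its true and LCB
costs are at most zero, so moving the missing mass to it only breaks a tie.
\end{remark}

\section{Regret Analysis for ROGUEwK-UCB}
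\label{sec:regret}

It remains to bound $R$ from below. On a likely event, each LP round contributes
at least $V$, so the task is to count these rounds.

\begin{proposition}\label{prop:main}
Algorithm~\ref{alg} satisfies
\[
R\ge TV-\frac V4-\frac Vb(1+4\sqrt m)\lambda\sqrt T .
\]
\end{proposition}

\begin{proof}
Let $K$ be the number of LP rounds played, and define
\[
w_{a,t}=\frac{2\lambda}{\sqrt{\max\{1,n_a(t)\}}},\qquad
W=\sum_t\bw_t^\top\bpi_t\ge0 .
\]
Let $N_a$ be the total number of pulls of arm $a$. Using \eqref{eq:tower}, the
bound $\sum_{k=0}^{N-1}\max\{1,k\}^{-1/2}\le2\sqrt N$, and the Cauchy--Schwarz
inequality, we get
\begin{equation}\label{eq:width}
\E W=\E\sum_t w_{a_t,t}\le4\lambda\,\E\sum_a\sqrt{N_a}\le4\lambda\sqrt{mT}.
\end{equation}

Regard the first $T$ cost vectors of each arm as drawn in advance and revealed one
per pull. Let $G$ be the event that, for all $a$, $j$ and $1\le n\le T$,
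\begin{gather}
|\hat c_{a,j,n}-C_{aj}|\le\lambda/\sqrt n,\label{eq:G1}\\
\sum_t c_{j,t}\le\sum_t\bc_j^\top\bpi_t+\lambda\sqrt T.\label{eq:G2}
\end{gather}
By Lemma~\ref{lem:azuma} and a union bound,
\[
\Prb(G^c)\le\frac{2mdT+d}{12mdT^2}\le\frac1{4T}.
\]

Suppose that $G$ holds. In an LP round, $\bg_t^{UCB}=\bg_0$ by
Lemma~\ref{lem:point}, and \eqref{eq:G1} gives
\[
c^{LCB}_{a,j,t}\le C_{aj}\le c^{LCB}_{a,j,t}+w_{a,t}.
\]
The left inequality makes a maximizer of the true LP feasible for the algorithm,
so $\bg_0^\top\bpi_t\ge V$. The right inequality gives
$\bc_j^\top\bpi_t\le b+\bw_t^\top\bpi_t$. In an initial round we have instead
$\bc_j^\top\bpi_t\le1\le\bw_t^\top\bpi_t$. It follows that
\begin{equation}\label{eq:key}
bT\le bK+W+\lambda\sqrt T\qquad\text{on }G .
\end{equation}
Indeed, if budget $j$ is exceeded, then $bT<\sum_tc_{j,t}$, and we apply
\eqref{eq:G2} together with $\sum_t\bc_j^\top\bpi_t\le bK+W$. If no budget is
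exceeded, then there are $T-K$ initial rounds, and $W\ge T-K\ge b(T-K)$.

Since $\bg_0^\top\bpi_t\ge0$ always, \eqref{eq:key} yields
\[
R\ge V\,\E[K\mathbf{1}_G]
\ge V\Big(T\,\Prb(G)-\frac{\E W+\lambda\sqrt T}{b}\Big).
\]
Now insert \eqref{eq:width} and $T\,\Prb(G)\ge T-1/4$.
\end{proof}

The two propositions give the main result. Inequality \eqref{eq:hm} below is
\cite[Theorem 2]{hm}, written in terms of $\lambda$ and $V$.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:first}--\ref{as:last}, with conventions (C1)--(C3), the
policy $\Pi$ of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:new}
\Reg(\Pi,T)\le\frac Vb\big((1+4\sqrt m)\lambda\sqrt T+2\big)
+\frac V4+2\sigma\sqrt T .
\end{equation}
Moreover,
\begin{equation}\label{eq:hm}
\begin{aligned}
\Reg(\Pi,T)\le{}&\frac Vb(1+4\sqrt m+\lambda)\lambda\sqrt T\\
&+\Big(\frac{2}{1-L_h}+\sqrt{\tfrac T2\log(12T)}\Big)L_g\diam(\X)\\
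&+\sqrt{2T\sigma^2\log(12T)}+V .
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Substituting Proposition~\ref{prop:main} into Proposition~\ref{prop:oracle} gives
\eqref{eq:new}. For $T\ge2$ this implies \eqref{eq:hm}, because
$\lambda^2\sqrt T\ge(\log48)/\sqrt2>2$ and $2\log(12T)>4$. For $T=1$,
Proposition~\ref{prop:oracle} and $R\ge0$ bound the regret by $V+2V/b+2\sigma$,
which is at most the right side of \eqref{eq:hm} since $\lambda>1$.
\end{proof}

\begin{remark}
With $V$ and $\sigma$ treated as constants, \eqref{eq:new} is
$\mathcal{O}(\frac1b\sqrt{mT\log(mdT)})$. The extra term $V\lambda^2\sqrt T/b$ in
\eqref{eq:hm} arises in \cite{hm} from a concentration bound for the sampled
LCBs, whose range grows with $\lambda$. Identity \eqref{eq:tower} replaces that
step.
\end{remark}

\section{Extension and Examples}
\label{sec:examples}

In this section we examine how far the hypotheses of Theorem~\ref{thm:main} can
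be relaxed.

\subsection{Dynamics with more than one state}

Lemma~\ref{lem:point} was used once in each proposition, and both uses tolerate
an error.

\begin{proposition}\label{prop:drift}
In place of Assumption~\ref{as:dyn}, suppose that there are a vector $\bmu\ge0$
and numbers $\epsilon_t$ such that $|g_a(h_a^t(y))-\mu_a|\le\epsilon_t$ for all
$a$, $t$, $y\in\X$ and all input sequences. Then \eqref{eq:new} holds with
$V=LP(\bmu,\bC)$ and with $4\sum_t\epsilon_t$ added to its right side.
\end{proposition}

\begin{proof}
Replace $\bg_0$ by $\bmu$ throughout, and let $\xi_t$ be the reward minus the
current mean of the arm pulled. Each side of \eqref{eq:sandwich} then loosens by
$\sum_t\epsilon_t$. In Proposition~\ref{prop:main}, let $\bpi^*$ attain $V$. On
$G$, every LP round has
\begin{align*}
\bmu^\top\bpi_t&\ge(\bg_t^{UCB})^\top\bpi_t-\epsilon_t\\
&\ge(\bg_t^{UCB})^\top\bpi^*-\epsilon_t\ge V-2\epsilon_t,
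\end{align*}
so the lower bound on $R$ drops by at most $2\sum_t\epsilon_t$. No other step
involves the dynamics.
\end{proof}

For example, suppose that for each arm the $L_h$-contractions $h_a(\cdot,0)$ and
$h_a(\cdot,1)$ share a fixed point $\bar x_a$. We may then take
$\mu_a=g_a(\bar x_a)$ and $\epsilon_t=L_gL_h^t\diam(\X)$, and the added term is at
most $4L_g\diam(\X)/(1-L_h)$.

The experiments in \cite{hm} use affine contractions that are bijections of the
real line and have distinct fixed points. On an invariant compact interval such
maps are injective but not onto. The theorem does not extend to this class.

\begin{proposition}\label{prop:counter}
If Assumption~\ref{as:dyn} requires only injective maps, there is a fixed instance
on which Algorithm~\ref{alg} has regret at least $T/10-2$ for every $T\ge2$.
\end{proposition}

\begin{proof}
Take two arms, one resource, zero costs, $b=1$ and $\X=[0.1,0.5]$. For both arms
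let
\[
h_a(x,1)=\frac{x+0.3}{4},\qquad h_a(x,0)=\frac{x+1.5}{4}.
\]
Rewards are Bernoulli with means $g_1(x)=x$ and $g_2(x)=x/10$. These means lie in
$[0.01,0.5]$, so the remaining assumptions hold.

The resource constraint never binds, and
$g^{UCB}_{1,t}\ge0.1>g^{UCB}_{2,t}$. The algorithm therefore pulls arm $1$ in
every round $t\ge3$, where $x_{1,t}\le0.1+0.4\cdot4^{3-t}$. Its expected reward
is at most
\[
0.55+0.1(T-2)+0.4\cdot\tfrac43\le0.1T+1 .
\]
A policy that pulls arm $1$ only in even rounds always finds it in a state of at
least $0.4$. Hence $\OPT(T)\ge0.4\lfloor T/2\rfloor\ge0.2T-0.2$.
\end{proof}

This is an instance of the known failure of myopic play under satiation; see
\cite{leqi,laforgue} for examples in related models.

\subsection{The three conventions}
\label{sec:conv}

In the following examples $\X$ is a point, $d=1$, costs are deterministic, and
rewards are Gaussian with a small variance $\sigma^2$. All of Assumptions
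\ref{as:first}--\ref{as:last} hold.

\emph{Without (C1).} Require $\sum_a\pi_a=1$ and take $b=1/2$. Let arm $1$ have
mean $1$ and cost $1$, and let arm $2$ have mean $0$ and cost $1/2$. The
constraint in an LP round reduces to $\pi_{1,t}\le\bw_t^\top\bpi_t$, which also
holds in the initial rounds. By \eqref{eq:width}, the algorithm earns at most
$4\lambda\sqrt{2T}$ in expectation. Since $\OPT(T)\ge\lfloor T/2\rfloor$, the
regret is linear.

\emph{Without (C2).} Take one arm with mean $-1$ and cost $0$. The initial pull
causes regret $1$, whereas $V=0$ and the right side of \eqref{eq:hm} tends to $0$
with $\sigma$. This is the only kind of loss: for signed means,
Theorem~\ref{thm:main} holds with $\sum_a\max\{-g_a,0\}$ added. Indeed, the bound
on $\OPT(T)$ follows by raising negative means to zero, which leaves $V$
unchanged. The lower bound in \eqref{eq:sandwich} does not use (C2). Finally,
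$\bg_0^\top\bpi_t\ge0$ in every LP round because $\bpi=0$ is feasible, so only
the initial rounds can contribute negatively to $R$.

\emph{Without (C3).} Take three arms with means $1,0,0$ and zero costs, and let
$T\ge3$. The regret is $2$, whereas the right side of \eqref{eq:hm} tends to $1$
as $b\to\infty$ and $\sigma\to0$. In general the constraints are redundant when
$b\ge1$, so Theorem~\ref{thm:main} holds for every $b>0$ once $b$ is replaced by
$\min\{b,1\}$.

\section{Conclusion}
\label{sec:conclusion}

We derived the regret bound of He and Mintz, with a smaller logarithmic factor,
from the pathwise inequality \eqref{eq:key} and an averaging bound on the oracle.
Their assumptions leave only one state, and the same proof covers dynamics whose
mean rewards settle to a policy-independent limit. When habituation and recovery
persist, Proposition~\ref{prop:counter} shows that sublinear regret against the
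dynamic oracle requires a different algorithm.

\end{document}
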